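\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arcosh}{arcosh}

\title{Sharp limits to the robustness of Bayesian $D$-optimal designs for error-in-variables models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal designs for error-in-variables models depend on the covariance matrix $\Sigma$ of the errors. Suppose that only $\Sigma_0\le\Sigma\le\kappa\Sigma_0$ is known when the design is chosen. For maximum likelihood estimation we determine the supremum of the Bayesian $D$-efficiencies that a single approximate design can guarantee, in the worst case over priors and smooth non-degenerate models on compact design and parameter spaces. The value is found for every $\kappa$ and every number of covariates, and it does not depend on the number of parameters. It is $\kappa^{-1/2}$ for one covariate and $2/(\kappa+\sqrt\kappa)$ for three. For one covariate and uncorrelated errors the exact value is $(1+\kappa)/(2\kappa)$ if $\kappa\le2+\sqrt5$, and it is asymptotic to $\pi/\log\kappa$ for large $\kappa$. With least squares estimation no more than $2/(1+\kappa)$ can be guaranteed in one-parameter models. For the Michaelis-Menten and Emax models with uncorrelated errors, the guarantee relative to the best saturated design decays like a power of $\kappa$ if only saturated designs are used, and like a power of $\log\kappa$ otherwise.
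\end{abstract}

\section{Introduction}

When covariates are measured with error, the information in an observation depends on the slope of the regression function and on the covariance matrix $\Sigma$ of the response and covariate errors (see \citet{Fuller}). An optimal design therefore requires knowledge of $\Sigma$ as well as of the regression parameters. Replicated observations allow $\Sigma$ to be estimated after the experiment, but at the planning stage there is usually only a rough guess.

Approximate design theory for these models is due to \citet{KD15} for local criteria and to \citet{KD16} for Bayesian $D$-optimality in the sense of \citet{CL}. The latter paper gives an equivalence theorem for fixed $\Sigma$, or for a prior on $\Sigma$, and characterises the optimal saturated designs in three dose-response models. It ends with an example in which the design for maximum likelihood estimation keeps more than $97\%$ efficiency when the ratio of the error variances is wrong by a factor of four. This raises the question of how much robustness can be guaranteed in general, by these designs or by any others.

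If $\Sigma_0\le\Sigma\le\kappa\Sigma_0$, a design that is optimal for $\Sigma_0$ trivially has efficiency at least $1/\kappa$. We know of no better general bound for error-in-variables models. \citet{Wiens} treats unknown covariance structures by minimising the largest loss, which is attained at a largest matrix of the class. We compare each design with the best design for the true matrix, as in the standardised criteria of \citet{Dette97}, and no such reduction is available. The closest work on this type of criterion is that of \citet{BD}. For an uncertain nonlinear parameter they bound the maximin efficiency from below, up to an unspecified constant, by mixing locally optimal designs.

In this paper we find the exact worst-case guarantee for maximum likelihood estimation, under the compactness and continuity assumption (A) of Section 2. With $q$ covariates it is
\begin{equation}\label{cq}
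c_q(\kappa)=E\Big[\frac1{\kappa-(\kappa-1)u_1^2}\Big],
\end{equation}
where $u=(u_1,\dots,u_{q+1})^T$ is uniformly distributed on the unit sphere of $\mathbb R^{q+1}$. In every model and for every prior, any smaller efficiency is achieved by one design for all admissible $\Sigma$ at once. For every number of parameters, any larger efficiency is impossible in some model. We also find the exact guarantee for one covariate with uncorrelated errors. For the range of variance ratios examined by \citet{KD16} it is $5/8$.

The main tool is a sharp inequality for the sensitivity function when each design point may choose its own covariance matrix. A scalar, symmetric prototype is contained in the theorem of \citet{LM} that the maximum diversity of a similarity matrix is the same for all orders. Our setting is matrix-valued and not symmetric. We symmetrise by a midpoint construction, modelled on the parametrisation of monotone maps by \citet{Minty}, and then use a trace-rank argument of the kind behind the bounds of \citet{Welch}.

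Section 2 sets out the design problem, and Section 3 contains the general bounds, including one for least squares estimation. In Section 4 we turn to the Michaelis-Menten, Emax and exponential regression models, and Section 5 revisits the example mentioned above. Proofs are given in the Appendix.

\section{Approximate designs and uncertain error covariances}

We consider the classical error model
\begin{equation}\label{model}
Y_{ij}=m(x_i,\theta)+\eta_{ij},\qquad X_{ij}=x_i+\varepsilon_{ij},
\end{equation}
where $j$ indexes the replications at $x_i\in\mathcal X\subset\mathbb R^q$ and $\theta\in\Theta\subset\mathbb R^{p+1}$. The vectors $(\eta_{ij},\varepsilon_{ij}^T)^T$ are independent and $N(0,\Sigma)$ distributed. A design $\xi$ is a probability measure on $\mathcal X$ with finite support, chosen before any data are seen. Put
\[
f(x,\theta)=\frac{\partial m(x,\theta)}{\partial\theta},\qquad
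v(x,\theta)=\Big(1,\Big(\frac{\partial m(x,\theta)}{\partial x}\Big)^T\Big)^T .
\]
The information matrix for maximum likelihood estimation \citep{KD15,KD16} is
\begin{equation}\label{info}
M(\xi,\theta,\Sigma)=\int_{\mathcal X}\frac{f(x,\theta)f(x,\theta)^T}{v(x,\theta)^T\Sigma\, v(x,\theta)}\,d\xi(x).
\end{equation}
The following assumption is made throughout.
\begin{itemize}
\item[(A)] The sets $\mathcal X$ and $\Theta$ are compact, $f$ and $v$ are continuous on $\mathcal X\times\Theta$, and some design $\xi_0$ has a non-singular information matrix for all $\theta\in\Theta$.
\end{itemize}
For a prior $\mu$ on $\Theta$, the Bayesian $D$-criterion and the corresponding efficiency are
\begin{align}
\Phi(\xi,\Sigma)&=\int_\Theta\log|M(\xi,\theta,\Sigma)|\,\mu(d\theta),\notag\\
\eff(\xi,\Sigma)&=\exp\Big\{\frac{\Phi(\xi,\Sigma)-\sup_\zeta\Phi(\zeta,\Sigma)}{p+1}\Big\},\label{eff}
\end{align}
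where the supremum is over all designs. The efficiency does not change when $\Sigma$ is multiplied by a positive number.

Fix a positive definite matrix $\Sigma_0$ and a number $\kappa>1$. Using the Loewner order, we describe the uncertainty by one of the sets
\[
\mathcal S_\kappa=\{\Sigma:\Sigma_0\le\Sigma\le\kappa\Sigma_0\},\qquad
\mathcal D_\kappa=\{\Sigma\in\mathcal S_\kappa:\Sigma\text{ is diagonal}\}.
\]
Whenever $\mathcal D_\kappa$ is used, $\Sigma_0$ is assumed diagonal. For $q=1$ this set expresses that the errors are uncorrelated and that the ratio $\varrho^2=\sigma_\varepsilon^2/\sigma_\eta^2$ of their variances lies in $[\varrho_0^2/\kappa,\kappa\varrho_0^2]$, where $\varrho_0^2$ is the ratio under $\Sigma_0$. The \emph{guarantee} for a set $\mathcal S$ is
\begin{equation}\label{G}
G_{p,q}(\mathcal S)=\inf\ \sup_\xi\ \inf_{\Sigma\in\mathcal S}\eff(\xi,\Sigma).
\end{equation}
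The outer infimum is over all models with $p+1$ parameters and $q$ covariates that satisfy (A), and over all priors. For $\Sigma\in\mathcal S_\kappa$ we have
\begin{equation}\label{trivial}
\kappa^{-1}M(\xi,\theta,\Sigma_0)\le M(\xi,\theta,\Sigma)\le M(\xi,\theta,\Sigma_0),
\end{equation}
which gives the trivial bound $1/\kappa$.

\section{Sharp efficiency guarantees}

For a design with non-singular information matrix define the sensitivity function
\[
d(x,\xi,\theta,\Sigma)=\frac{f(x,\theta)^TM^{-1}(\xi,\theta,\Sigma)f(x,\theta)}{v(x,\theta)^T\Sigma\,v(x,\theta)} .
\]
Theorem 3.1 of \citet{KD16} states that $\xi$ is optimal for a given $\Sigma$ if and only if $\int d(x,\xi,\theta,\Sigma)\mu(d\theta)\le p+1$ on $\mathcal X$. Our main result determines how far this inequality must be relaxed if it is to hold for all $\Sigma$ simultaneously.

\begin{theorem}\label{main}
Let $p\ge0$, $q\ge1$ and $\kappa>1$.
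\begin{itemize}
\item[(a)] For every model satisfying (A), every prior $\mu$ and every $0<c<c_q(\kappa)$ there is a design $\xi$ such that
\begin{equation}\label{simul}
\int_\Theta\max_{\Sigma\in\mathcal S_\kappa}d(x,\xi,\theta,\Sigma)\,\mu(d\theta)\le\frac{p+1}{c}
\qquad\text{for all }x\in\mathcal X .
\end{equation}
This design satisfies $\eff(\xi,\Sigma)\ge c$ for all $\Sigma\in\mathcal S_\kappa$.
\item[(b)] The constant cannot be improved, that is, $G_{p,q}(\mathcal S_\kappa)=c_q(\kappa)$.
\end{itemize}
\end{theorem}

Since $u_1^2$ has a beta distribution with parameters $1/2$ and $q/2$, formula \eqref{cq} gives
\[
c_1(\kappa)=\frac1{\sqrt\kappa},\qquad
c_2(\kappa)=\frac{\arcosh\sqrt\kappa}{\sqrt{\kappa(\kappa-1)}},\qquad
c_3(\kappa)=\frac2{\kappa+\sqrt\kappa}.
\]
For $q\ge3$ the product $\kappa c_q(\kappa)$ increases to $(q-1)/(q-2)$ as $\kappa\to\infty$. Thus the trivial bound can be improved by a power of $\kappa$ with one covariate, by a logarithm with two, and only by a bounded factor with three or more.

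Much more can be guaranteed when the errors are known to be uncorrelated. Put $\ell=\arcosh\kappa$ and
\begin{equation}\label{b}
b(\kappa)=\min_\lambda\int_0^\ell\!\!\int_0^\ell\sech(s-t)\,\lambda(ds)\lambda(dt),
\end{equation}
where the minimum is over all probability measures on $[0,\ell]$.

\begin{theorem}\label{ratio}
Let $p\ge0$, $q=1$ and $\kappa>1$. Then Theorem \ref{main} holds with $\mathcal D_\kappa$ and $b(\kappa)$ in place of $\mathcal S_\kappa$ and $c_q(\kappa)$. In particular, $G_{p,1}(\mathcal D_\kappa)=b(\kappa)$. Moreover,
\[
b(\kappa)=\frac{1+\kappa}{2\kappa}\quad\text{if }\kappa\le2+\sqrt5,
\qquad
\frac{\pi}{\ell+2\pi}\le b(\kappa)\le\frac\pi\ell\quad\text{for all }\kappa .
\]
\end{theorem}

For several covariates with uncorrelated errors we determine the order of the guarantee as $\kappa\to\infty$, but not its constant.

\begin{theorem}\label{diagq}
For all $p\ge0$, $q\ge1$ and $\kappa>1$,
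\[
\frac1{e\lceil2\log\kappa\rceil^q}\le G_{p,q}(\mathcal D_\kappa)\le
\frac{(q+1)\,\Gamma\big(\frac1{q+1}\big)^{q+1}}{(\log\kappa)^q}.
\]
\end{theorem}

The exact values rest on two lemmas. For fixed $\Sigma$ the sensitivity function has mean $p+1$ under $\xi$. The first lemma bounds the increase in this mean when $\Sigma$ may vary with $x$. It holds for arbitrary designs.

\begin{lemma}\label{key}
If $M(\xi,\theta,\Sigma_0)$ is non-singular, then
\[
\int_{\mathcal X}\max_{\Sigma\in\mathcal S_\kappa}d(x,\xi,\theta,\Sigma)\,d\xi(x)\le\frac{p+1}{c_q(\kappa)} .
\]
For $q=1$ the same holds with $\mathcal D_\kappa$ and $b(\kappa)$ in place of $\mathcal S_\kappa$ and $c_q(\kappa)$.
\end{lemma}

The second lemma supplies the unfavourable models.

\begin{lemma}\label{examples}
Let $\nu$ be a probability measure on $\mathcal S_\kappa$, let $\mathcal W\subset\mathbb R^{q+1}$ be non-empty and bounded away from the origin, and put $V(\Sigma)=\inf_{w\in\mathcal W}w^T\Sigma w$. Suppose that
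\begin{equation}\label{hyp}
\int\frac{V(\Sigma)}{w^T\Sigma w}\,\nu(d\Sigma)\le c\qquad\text{for all }w\in\mathcal W .
\end{equation}
Then for every $p\ge0$ and $c'>c$ there is a polynomial regression function, affine in its $p+1$ parameters and satisfying (A) on a finite design space, such that
$\int\eff(\xi,\Sigma)\nu(d\Sigma)\le c'$ for all designs $\xi$ and all priors $\mu$.
\end{lemma}

\begin{remark}{\rm
\citet[Remark 3.1]{KD16} propose maximising $\int\Phi(\xi,\Sigma)\nu(d\Sigma)$ for a prior $\nu$ on the covariance matrices. If $\nu$ is supported on $\mathcal S_\kappa$, comparison with the designs of Theorem \ref{main} shows that any maximiser satisfies $\int\log\eff(\xi,\Sigma)\nu(d\Sigma)\ge\log c_q(\kappa)$. Lemma \ref{examples} bounds an average efficiency, so this inequality is sharp as well. The same applies to $\mathcal D_\kappa$ and $b(\kappa)$ when $q=1$.}
\end{remark}

\begin{remark}{\rm
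The sets $\mathcal W$ used in the proofs have a simple meaning. In a one-parameter model an observation carries the information $1/(w^T\Sigma w)$, where $w=v/f$. For $m(x,\theta)=(\theta^2-x^Tx)^{1/2}$ these vectors fill a unit hemisphere as $x$ runs through the open ball of radius $\theta$. Up to signs and closure, this is the set used for Theorem \ref{main} with $\Sigma_0=I$. Estimating the radius of a sphere is therefore a least favourable problem in the limit. In the same way, the set used for Theorem \ref{diagq} with $q=1$ comes from Boyle's law $m(x,\theta)=\theta/x$.}
\end{remark}

For least squares estimation \citet{KD16} use the information matrix $M_{LS}=D_0D_1^{-1}D_0$, where
\begin{equation}\label{LSinfo}
D_0=\int\frac{ff^T}{v^Tv}\,d\xi,\qquad D_1=\int\frac{v^T\Sigma v}{(v^Tv)^k}\,ff^T\,d\xi
\end{equation}
and $k=1$. The usual sandwich formula for the weights $1/(v^Tv)$ has $k=2$, and our result covers both versions. Let $\eff_{LS}$ be defined by \eqref{eff} with $M_{LS}$ in place of $M$. The inequalities \eqref{trivial} still hold, so the trivial bound is again $1/\kappa$. In contrast to Theorem \ref{ratio}, it cannot be improved by more than a factor of two.

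\begin{theorem}\label{LS}
Let $q\ge1$, $\kappa>1$, $k\in\{1,2\}$ and $c>2/(1+\kappa)$. There is a one-parameter model on a two-point design space such that $\inf_{\Sigma\in\mathcal D_\kappa}\eff_{LS}(\xi,\Sigma)\le c$ for all designs and all priors.
\end{theorem}

\section{Application to specific nonlinear models}

We now consider maximum likelihood estimation with uncorrelated errors on $\mathcal X=[0,x_u]$ for the Michaelis-Menten, Emax and exponential regression functions
\[
\frac{\theta_1x}{\theta_2+x},\qquad\theta_0+\frac{\theta_1x}{\theta_2+x},\qquad\theta_0+\theta_1e^{-\theta_2x}.
\]
Here $p=1$ for the first model and $p=2$ for the other two. Priors have compact support in the region $\theta_1,\theta_2>0$.

A design is saturated if it has $p+1$ support points. For $0<x<x_u$ let $\xi_x$ put equal weights at $x,x_u$ if $p=1$, and at $0,x,x_u$ if $p=2$. Theorems 4.1 and 4.2 of \citet{KD16} show that, for every prior and every $\varrho^2$, the best saturated design is of the form $\xi_x$. Those authors measure efficiency against this design, and we do the same in this section. We write $\eff_{sat}(\xi,s)$ for \eqref{eff} at $\varrho^2=e^s\varrho_0^2$, with the supremum restricted to saturated designs. The set $\mathcal D_\kappa$ corresponds to $|s|\le\log\kappa$. Upper bounds for $\eff_{sat}$ are also upper bounds for $\eff$.

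\begin{theorem}\label{satlow}
The following statements hold in each of the three models and for every prior.
\begin{itemize}
\item[(a)] The Bayesian $D$-optimal saturated design $\xi^*$ for $\varrho_0^2$ satisfies
\[
\eff_{sat}(\xi^*,s)^{p+1}\ge e^{-s^2/8}\qquad\text{for all }s\in\mathbb R .
\]
\item[(b)] For every $\kappa>1$ there is a design $\bar\xi$ with at most $p+\lceil\log\kappa\rceil$ support points such that
\[
\eff_{sat}(\bar\xi,s)^{p+1}\ge\frac{e^{-1/8}}{\lceil\log\kappa\rceil}\qquad\text{for all }|s|\le\log\kappa .
\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{satup}
Consider the Michaelis-Menten or the Emax model, and let $x_u,\varrho_0^2,\delta>0$ and $\kappa>1$. There is a one-point prior for which the following statements hold.
\begin{itemize}
\item[(a)] Every saturated design $\xi$ satisfies
\[
\inf_{|s|\le\log\kappa}\eff_{sat}(\xi,s)^{p+1}\le(1+\delta)\frac{2\sqrt\kappa}{1+\kappa}.
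\]
\item[(b)] Every design $\xi$ satisfies
\[
\inf_{|s|\le\log\kappa}\eff_{sat}(\xi,s)^{p+1}\le(1+\delta)\frac{(p+1)^{p+1}}{(p+1)!}\,\frac\pi{\log\kappa}.
\]
\end{itemize}
\end{theorem}

With $s=\log\kappa$ we have $2\sqrt\kappa/(1+\kappa)=\exp\{-s^2/8+O(s^4)\}$ as $s\to0$. For these two models, therefore, the constant $1/8$ in Theorem \ref{satlow}(a) and the order in Theorem \ref{satlow}(b) are best possible. For large $\kappa$ the guarantee has exact order $(\log\kappa)^{-1/(p+1)}$. Saturated designs reach at most the order $\kappa^{-1/(2p+2)}$, whichever prior on $\varrho^2$ is used to construct them.

\section{Numerical illustration}

Table \ref{tab} lists some values of the bounds of Section 3. The row $\kappa=4$ corresponds to the range $1/4\le\varrho^2\le4$ in Table 4 of \citet{KD16}.

\begin{table}[h!]
\caption{\it Guaranteed efficiencies (\%). The last column refers to least squares estimation in one-parameter models, the others to maximum likelihood estimation.}
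\label{tab}
\vspace{0.3cm}
\centering
\begin{tabular}{|c|c|c|c|c|c||c|}
\hline
 & Trivial & $\mathcal D_\kappa$ & \multicolumn{3}{c||}{$\mathcal S_\kappa$} & $\mathcal D_\kappa$\\
$\kappa$ & bound & $q=1$ & $q=1$ & $q=2$ & $q=3$ & LSE\\
\hline
2 & 50.0 & 75.0 & 70.7 & 62.3 & 58.6 & $\le66.7$\\
4 & 25.0 & 62.5 & 50.0 & 38.0 & 33.3 & $\le40.0$\\
100 & 1.0 & $\ge27.1$ & 10.0 & 3.0 & 1.8 & $\le2.0$\\
\hline
\end{tabular}
\end{table}

The smallest efficiency reported there for the Bayesian design under maximum likelihood estimation is $97.34\%$, for the exponential model and one particular prior. Theorem \ref{satlow} shows that much of this robustness does not depend on the prior. Relative to the best saturated design, the efficiency over this range is always at least $92.3\%$ in the exponential and Emax models, and at least $88.6\%$ in the Michaelis-Menten model. By Theorem \ref{satup}, no choice of saturated designs could raise these figures to $92.9\%$ for the Emax model or to $89.5\%$ for the Michaelis-Menten model.

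Such robustness does not extend to general regression functions. Over the same range the guarantee for one covariate is exactly $62.5\%$, and it falls to $50\%$ if the errors may be correlated.

\begin{thebibliography}{99}

\bibitem[Atwood(1969)]{Atwood}
Atwood, C. L. (1969). Optimal and efficient designs of experiments. {\it Ann. Math. Statist.} 40, 1570--1602.

\bibitem[Braess and Dette(2007)]{BD}
Braess, D. and Dette, H. (2007). On the number of support points of maximin and Bayesian optimal designs. {\it Ann. Statist.} 35, 772--792.

\bibitem[Chaloner and Larntz(1989)]{CL}
Chaloner, K. and Larntz, K. (1989). Optimal Bayesian design applied to logistic regression experiments. {\it J. Statist. Plann. Inference} 21, 191--208.

\bibitem[Dette(1997)]{Dette97}
Dette, H. (1997). Designing experiments with respect to `standardized' optimality criteria. {\it J. Roy. Statist. Soc. B} 59, 97--110.

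\bibitem[Fuller(1987)]{Fuller}
Fuller, W. A. (1987). {\it Measurement Error Models}. Wiley, New York.

\bibitem[Hoeffding(1963)]{Hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\it J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem[Konstantinou and Dette(2015)]{KD15}
Konstantinou, M. and Dette, H. (2015). Locally optimal designs for errors-in-variables models. {\it Biometrika} 102, 951--958.

\bibitem[Konstantinou and Dette(2016)]{KD16}
Konstantinou, M. and Dette, H. (2016). Bayesian $D$-optimal designs for error-in-variables models. arXiv:1605.04055.

\bibitem[Leinster and Meckes(2016)]{LM}
Leinster, T. and Meckes, M. W. (2016). Maximizing diversity in biology and beyond. {\it Entropy} 18, 88.

\bibitem[Minty(1962)]{Minty}
Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. {\it Duke Math. J.} 29, 341--346.

\bibitem[Welch(1974)]{Welch}
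Welch, L. R. (1974). Lower bounds on the maximum cross correlation of signals. {\it IEEE Trans. Inform. Theory} 20, 397--399.

\bibitem[Wiens(2024)]{Wiens}
Wiens, D. P. (2024). A note on minimax robustness of designs against correlated or heteroscedastic responses. {\it Biometrika}, doi:10.1093/biomet/asae001.

\end{thebibliography}

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{lemma}{0}

\subsection*{An auxiliary kernel}

Put $\gamma=1-1/\kappa$. For symmetric matrices $P,Q$ of order $q+1$ let
\[
\|P\|^2=\tr(P^2),\qquad B(P,Q)=\tr P\,\tr Q-\gamma\tr(PQ).
\]
Let $\mathcal P$ be the set of positive semidefinite matrices with trace one. On $\mathcal P\times\mathcal P$ we have $B\ge1-\gamma>0$, and we define
\[
K(P,Q)=\frac{\sqrt{B(P,P)B(Q,Q)}}{B(P,Q)} .
\]
This expression is unchanged when $P$ or $Q$ is multiplied by a positive number, so we also use it for such multiples. The \emph{potential} of a measure $\lambda$ is the function $\int K(\cdot,Q)\lambda(dQ)$. We write $J(\lambda,\lambda')=\iint K\,d\lambda\,d\lambda'$ and call $J(\lambda,\lambda)$ the \emph{energy} of $\lambda$.

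\begin{lemma}\label{kernel}
\begin{itemize}
\item[(a)] There is a positive random function $h$ on $\mathcal P$ with $K(P,Q)=E[h(P)h(Q)]$.
\item[(b)] The minimal energy of a probability measure on $\mathcal P$ is $c_q(\kappa)$.
\item[(c)] Let $q=1$ and $P(s)=\diag(\sinh(\ell-s),\sinh s)$ for $0\le s\le\ell$. Then
\begin{equation}\label{cosh}
\kappa B(P(s),P(t))=\sinh^2\ell\,\cosh(s-t),
\end{equation}
and the minimal energy of a probability measure on the diagonal matrices in $\mathcal P$ is $b(\kappa)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $H$ be a standard Gaussian vector in the Euclidean space of symmetric matrices, and let $\tau$ be an independent standard exponential variable. Set
\[
h(P)=\sqrt{B(P,P)}\exp\big\{\sqrt{\gamma\tau}\tr(HP)-\gamma\tau\|P\|^2/2\big\}.
\]
Then $E[h(P)h(Q)\mid\tau]=\sqrt{B(P,P)B(Q,Q)}\,e^{\gamma\tau\tr(PQ)}$, whose expectation is $K(P,Q)$.

(b) By (a) the kernel is positive semidefinite, so that
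\begin{equation}\label{crit}
J(\lambda,\lambda)\ge2J(\lambda,\lambda_*)-J(\lambda_*,\lambda_*).
\end{equation}
Hence a probability measure $\lambda_*$ has minimal energy if its potential is nowhere smaller than its energy. Let $\lambda_*$ be the law of $uu^T$, with $u$ as in \eqref{cq}. Averaging over rotations of $(u_1,u_2)$ gives
\[
\psi(t):=E\frac{\sqrt{1-t}}{1-tu_1^2}=E\sqrt{\frac{1-t}{1-t(u_1^2+u_2^2)}},\qquad0\le t<1,
\]
which shows that $\psi$ is non-increasing. If $P\in\mathcal P$ has largest eigenvalue $a$, then $\|P\|^2\le a\le1$, and $u^TPu\ge au_1^2$ in suitable orthonormal coordinates. The potential at $P$ is therefore
\[
E\frac{\sqrt{(1-\gamma)(1-\gamma\|P\|^2)}}{1-\gamma u^TPu}
\ge\sqrt{1-\gamma}\,\psi(\gamma a)\ge\sqrt{1-\gamma}\,\psi(\gamma)=c_q(\kappa).
\]
Equality holds when $P$ has rank one. So $\lambda_*$ has energy $c_q(\kappa)$, and this is minimal.

(c) Both sides of \eqref{cosh} solve $y''=y$ in each variable, and they agree for $s,t\in\{0,\ell\}$ because $\cosh\ell=\kappa$. They are thus equal, and $K(P(s),P(t))=\sech(s-t)$. Finally, $s\mapsto P(s)/\tr P(s)$ maps $[0,\ell]$ bijectively onto the diagonal matrices in $\mathcal P$.
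\end{proof}

\subsection*{Proof of Lemma~\ref{key}}
\begin{proof}
Let $\xi$ have support points $x_1,\dots,x_n$ and weights $\omega_i$. Put $f_i=\sqrt{\omega_i}f(x_i,\theta)$ and $v_i=v(x_i,\theta)$, and let $\Sigma_i$ attain the maximum at $x_i$. The integral to be bounded is
\begin{equation}\label{sum}
\sum_{i=1}^nf_i^T\Big(\sum_{j=1}^n\frac{v_i^T\Sigma_iv_i}{v_j^T\Sigma_iv_j}f_jf_j^T\Big)^{-1}f_i .
\end{equation}
Replacing $v_i$ by $\Sigma_0^{1/2}v_i$, we may take $\Sigma_0=I$. The sum is unchanged if a pair $(f_i,v_i)$ or a matrix $\Sigma_i$ is rescaled. We may therefore assume that $v_i^Tv_i=1$ and $\Sigma_i=I-\gamma A_i$ with $0\le A_i\le I$.

\smallskip
{\it Step 1: reduction to the form $B$.} We construct $T_i,R_i\in\mathcal P$ such that
\begin{equation}\label{dom}
\frac{v_i^T\Sigma_iv_i}{v_j^T\Sigma_iv_j}\ge\frac{B(T_i,R_i)}{B(T_j,R_i)}\qquad\text{for all }i,j .
\end{equation}
For $\mathcal S_\kappa$ take $T_i=v_iv_i^T$. Let $A_i'=A_iv_iv_i^TA_i/(v_i^TA_iv_i)$, with $A_i'=0$ if $A_iv_i=0$. The Cauchy-Schwarz inequality gives $0\le A_i'\le A_i$. Also $v_i^TA_i'v_i=v_i^TA_iv_i$, and $\tr A_i'\le1$ because $A_i'$ has rank at most one. Put
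\[
a_i=\frac{q+1-\gamma\tr A_i'}{q+1-\gamma}\ge1,\qquad R_i=\frac1{a_i}A_i'+\frac{a_i-1}{a_i\gamma}I .
\]
Then $R_i\ge0$ and $I-\gamma A_i'=a_i(I-\gamma R_i)$, and taking traces shows that $\tr R_i=1$. Hence
\[
v_j^T\Sigma_iv_j\le v_j^T(I-\gamma A_i')v_j=a_iB(T_j,R_i),
\]
with equality for $j=i$. This proves \eqref{dom}.

For $\mathcal D_\kappa$ and $q=1$ let $T_i$ be the diagonal part of $v_iv_i^T$. As $R$ runs through the diagonal matrices in $\mathcal P$, the ratio of the diagonal entries of $I-\gamma R$ runs through $[1/\kappa,\kappa]$. So $\Sigma_i$ is a positive multiple of $I-\gamma R_i$ for some diagonal $R_i\in\mathcal P$, and \eqref{dom} holds with equality.

\smallskip
{\it Step 2: midpoints.} Write $\hat P=P/\sqrt{B(P,P)}$, and put
\[
\beta_i=B(\hat T_i,\hat R_i),\qquad r_{ij}=\frac{B(\hat T_j,\hat R_i)}{\sqrt{\beta_i\beta_j}}>0,\qquad
Z_i=\frac{\hat T_i+\hat R_i}{\sqrt{2\beta_i+2}} .
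\]
Thus $r_{ii}=1$ and $B(Z_i,Z_i)=1$. Each $Z_i$ is a positive multiple of a matrix in $\mathcal P$, and it is diagonal in the case of $\mathcal D_\kappa$. We claim that
\begin{equation}\label{mid}
\frac{r_{ij}+r_{ji}}2\le B(Z_i,Z_j)=\frac1{K(Z_i,Z_j)} .
\end{equation}
For $P,Q\in\mathcal P$ we have $2B(P,Q)=B(P,P)+B(Q,Q)+\gamma\|P-Q\|^2$. It follows that $\beta_i\ge1$, with equality only if $T_i=R_i$. Let $N_i=(\hat T_i-\hat R_i)/\sqrt{2\beta_i-2}$, with $N_i=0$ if $\beta_i=1$. Then $B(Z_i,N_i)=0$ and $B(N_i,N_i)\in\{-1,0\}$. If $\phi_i\in[0,\pi/2]$ is defined by $\cos^2\phi_i=(\beta_i+1)/(2\beta_i)$, then
\[
\frac{\hat T_i}{\sqrt{\beta_i}}=\cos\phi_i\,Z_i+\sin\phi_i\,N_i,\qquad
\frac{\hat R_i}{\sqrt{\beta_i}}=\cos\phi_i\,Z_i-\sin\phi_i\,N_i .
\]
The mixed terms cancel in $r_{ij}+r_{ji}$, which leaves
\begin{equation}\label{expand}
\frac{r_{ij}+r_{ji}}2=\cos\phi_i\cos\phi_j\,B(Z_i,Z_j)-\sin\phi_i\sin\phi_j\,B(N_i,N_j).
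\end{equation}
For $|t|<1$ we have $B(Z_i+tN_i,Z_i+tN_i)\ge1-t^2>0$, so the trace of $Z_i+tN_i$ does not vanish and stays positive. Consequently $Z_i\pm N_i$ belong to the closed cone $\{P:\tr P\ge\sqrt\gamma\|P\|\}$. By the Cauchy-Schwarz inequality $B$ is non-negative on pairs from this cone, and so
\begin{align*}
0&\le B(Z_i+N_i,Z_j+N_j)+B(Z_i-N_i,Z_j-N_j)\\
&=2B(Z_i,Z_j)+2B(N_i,N_j).
\end{align*}
Hence \eqref{expand} is at most $\cos(\phi_i-\phi_j)B(Z_i,Z_j)$, and \eqref{mid} follows.

\smallskip
{\it Step 3: symmetrisation.} With $\alpha_j=\sqrt{\beta_jB(T_j,T_j)}$, the right-hand side of \eqref{dom} equals $\alpha_i/(\alpha_jr_{ij})$. Define
\[
g_j=\frac{f_j}{\sqrt{\alpha_j}},\qquad y_i=\Big(\sum_j\frac{g_jg_j^T}{r_{ij}}\Big)^{-1}g_i,\qquad d_i=y_i^Tg_i\ge0 .
\]
By \eqref{dom}, the sum \eqref{sum} is at most $L=\sum_id_i$, which is positive. The definition of $y_i$ also gives $d_i=\sum_j(y_i^Tg_j)^2/r_{ij}$. Put $S_{ij}=(y_i^Tg_j+y_j^Tg_i)/2$, so that $S_{ii}=d_i$. From the inequality $a^2/r+b^2/r'\ge(a+b)^2/(r+r')$ and \eqref{mid} we obtain
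\begin{equation}\label{L}
L=\frac12\sum_{i,j}\Big\{\frac{(y_i^Tg_j)^2}{r_{ij}}+\frac{(y_j^Tg_i)^2}{r_{ji}}\Big\}\ge\sum_{i,j}K(Z_i,Z_j)S_{ij}^2 .
\end{equation}

\smallskip
{\it Step 4: the trace-rank argument.} Let $h_1,\dots,h_n\ge0$. The symmetric matrix $(\sqrt{h_ih_j}S_{ij})$ has the quadratic form
\[
z\mapsto\Big(\sum_iz_i\sqrt{h_i}\,y_i\Big)^T\Big(\sum_jz_j\sqrt{h_j}\,g_j\Big),
\]
which vanishes on a subspace of codimension at most $p+1$. The matrix therefore has at most $p+1$ positive eigenvalues. Its trace is non-negative and at most the sum of these eigenvalues, so that
\[
\Big(\sum_ih_id_i\Big)^2\le(p+1)\sum_{i,j}h_ih_jS_{ij}^2 .
\]
Insert $h_i=h(Z_i/\tr Z_i)$ from Lemma \ref{kernel}(a) and take expectations. Together with \eqref{L} this yields
\[
\sum_{i,j}K(Z_i,Z_j)d_id_j\le(p+1)L .
\]
The left-hand side is $L^2$ times the energy of a probability measure. By Lemma \ref{kernel} it is at least $c_q(\kappa)L^2$, and at least $b(\kappa)L^2$ in the diagonal case. Both assertions follow.
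\end{proof}

\subsection*{Proof of Lemma~\ref{examples}}
\begin{proof}
Let $0<\delta<1$. The function $V$ is positive and concave on the open cone of positive definite matrices, and hence continuous. By compactness there are $w_1,\dots,w_N\in\mathcal W$ with
\begin{equation}\label{finite}
\min_{\Sigma\in\mathcal S_\kappa}\max_i\frac{V(\Sigma)}{w_i^T\Sigma w_i}>1-\delta,\qquad
\max_i\int\frac{V(\Sigma)}{w_i^T\Sigma w_i}\,\nu(d\Sigma)<c+\delta .
\end{equation}
These strict inequalities survive a small perturbation of the $w_i$. We may thus assume that all first coordinates are non-zero, and write $w_i=(1,z_i^T)^T/a_i$ with $a_i\ne0$ and $z_i\in\mathbb R^q$.

Let $\mathcal X$ consist of distinct points $x_{ik}\in\mathbb R^q$, where $1\le i\le N$ and $0\le k\le p$. Hermite interpolation gives polynomials $g,f_0,\dots,f_p$ with
\[
\nabla g(x_{ik})=z_i,\qquad\nabla f_l(x_{ik})=0,\qquad f_l(x_{ik})=a_i\mathbf 1\{k=l\}.
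\]
Take $m(x,\theta)=g(x)+\sum_l\theta_lf_l(x)$ and any compact $\Theta$. For a design with weights $\omega_{ik}$, the matrix \eqref{info} is diagonal with entries $\sum_i\omega_{ik}/(w_i^T\Sigma w_i)$, whatever the value of $\theta$. In particular (A) holds.

Given $\Sigma$, put equal weights at $x_{i0},\dots,x_{ip}$ for the best index $i$. By \eqref{finite}, this design has $|M|^{1/(p+1)}\ge(1-\delta)/\{(p+1)V(\Sigma)\}$. Every design has $|M|^{1/(p+1)}\le\tr M/(p+1)$, and therefore
\[
\eff(\xi,\Sigma)\le\frac1{1-\delta}\sum_{i,k}\omega_{ik}\frac{V(\Sigma)}{w_i^T\Sigma w_i}.
\]
The integral with respect to $\nu$ is at most $(c+\delta)/(1-\delta)$, which is smaller than $c'$ for small $\delta$.
\end{proof}

Condition \eqref{hyp} is invariant under the substitution $w\mapsto\Sigma_0^{-1/2}w$, $\Sigma\mapsto\Sigma_0^{1/2}\Sigma\Sigma_0^{1/2}$. When applying the lemma we may therefore take $\Sigma_0=I$.

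\subsection*{Proof of Theorem~\ref{main}}
\begin{proof}
(a) Fix $0<\delta<1$. Given points $x_1,\dots,x_n$ and a probability vector $\omega$, let $\xi_\omega$ be the sum of $\delta\xi_0$ and the masses $(1-\delta)\omega_i$ at $x_i$. Let $F(x,\omega)$ be the left-hand side of \eqref{simul} for this design. Since $M(\xi_\omega,\theta,\Sigma)\ge\delta M(\xi_0,\theta,\Sigma)$, assumption (A) bounds the inverse information matrices uniformly in $\theta$, $\Sigma$, $\omega$ and the choice of points. So $F$ is continuous in $\omega$, and it has a modulus of continuity in $x$ that depends neither on $\omega$ nor on the points. Choose the points so densely that
\[
\max_xF(x,\omega)\le\max_iF(x_i,\omega)+\delta\qquad\text{for all }\omega .
\]

Map $\omega$ to the Euclidean projection of $\omega+(F(x_i,\omega))_{i=1}^n$ onto the probability simplex. By Brouwer's theorem this map has a fixed point $\omega$. There we have $\sum_i(\omega_i'-\omega_i)F(x_i,\omega)\le0$ for every probability vector $\omega'$. Applying Lemma \ref{key} for each $\theta$, we find
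\[
\max_iF(x_i,\omega)=\sum_i\omega_iF(x_i,\omega)\le\frac1{1-\delta}\int F(x,\omega)\,d\xi_\omega(x)\le\frac{p+1}{(1-\delta)c_q(\kappa)} .
\]
Thus $\xi=\xi_\omega$ satisfies \eqref{simul} if $\delta$ is small enough.

The efficiency bound now follows as in \citet{Atwood}. For any design $\zeta$, apply the arithmetic-geometric mean inequality to the eigenvalues of $M^{-1}(\xi,\theta,\Sigma)M(\zeta,\theta,\Sigma)$ and then use Jensen's inequality. This gives
\[
\frac{\Phi(\zeta,\Sigma)-\Phi(\xi,\Sigma)}{p+1}\le\log\iint\frac{d(x,\xi,\theta,\Sigma)}{p+1}\,\mu(d\theta)\,d\zeta(x)\le-\log c .
\]

(b) Let $\Sigma_0=I$, let $\mathcal W$ be the unit sphere, and let $\nu$ be the law of $\kappa I-(\kappa-1)uu^T$. Then $V=1$ on the support of $\nu$. By rotation invariance the integral in \eqref{hyp} equals $c_q(\kappa)$ for every $w\in\mathcal W$. Lemma \ref{examples} gives $G_{p,q}(\mathcal S_\kappa)\le c_q(\kappa)$, and (a) gives the reverse inequality.
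\end{proof}

\subsection*{Proof of Theorem~\ref{ratio}}
\begin{proof}
The proof of Theorem \ref{main}(a) applies unchanged, using the second assertion of Lemma \ref{key}.

For sharpness let $\lambda_*$ attain the minimum in \eqref{b}, which exists by weak compactness. Differentiating the energy in the direction of a point mass shows that the potential of $\lambda_*$ is at least $b(\kappa)$ on $[0,\ell]$. The potential is continuous and has mean $b(\kappa)$ under $\lambda_*$, so it equals $b(\kappa)$ on the support $\Lambda$ of $\lambda_*$. Let $\Sigma_0=I$ and
\[
w(s)=\big(\sqrt{\sinh(\ell-s)},\sqrt{\sinh s}\big)^T,\qquad
\Sigma(t)=\kappa I-(\kappa-1)\frac{P(t)}{\tr P(t)}\in\mathcal D_\kappa .
\]
By \eqref{cosh}, $w(s)^T\Sigma(t)w(s)=\sinh^2\ell\,\cosh(s-t)/\tr P(t)$. Take $\mathcal W=\{w(s):s\in\Lambda\}$, and let $\nu$ be the image of $\lambda_*$ under $t\mapsto\Sigma(t)$. For $s,t\in\Lambda$ the integrand in \eqref{hyp} is $\sech(s-t)$, so the integral is $b(\kappa)$. Lemma \ref{examples} gives $G_{p,1}(\mathcal D_\kappa)\le b(\kappa)$.

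It remains to evaluate $b(\kappa)$. The probability measure with equal masses at $0$ and $\ell$ has energy $(1+\kappa)/(2\kappa)$. Its potential at $\ell/2+y$ is
\[
\frac{\cosh(\ell/2)\cosh y}{\cosh^2y+\sinh^2(\ell/2)} .
\]
The reciprocal is convex in $\cosh y$, so the potential is smallest at the end-points or at the centre. It equals the energy at the end-points and $\sqrt{2/(1+\kappa)}$ at the centre. By \eqref{crit} the measure is therefore optimal if $(1+\kappa)^3\le8\kappa^2$. This condition reads $(\kappa-1)(\kappa^2-4\kappa-1)\le0$, that is, $\kappa\le2+\sqrt5$.

Since $\int_{\mathbb R}\sech t\,dt=\pi$, the uniform distribution shows that $b(\kappa)\le\pi/\ell$. For the lower bound let $\lambda'$ have density $1/\pi$ on $[0,\ell]$ and an additional mass $1/2$ at each end-point. Its potential at $t$ is $1+\chi(t)+\chi(\ell-t)$, where
\[
\chi(t)=\frac12\sech t-\frac1\pi\int_t^\infty\sech s\,ds=\frac{\sin\phi}2-\frac\phi\pi,\qquad\phi=2\arctan e^{-t}\in(0,\pi/2].
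\]
We have $\chi(0)=0$ and $0\le\chi(t)\le\frac12\sech t$. Hence $J(\lambda_*,\lambda')\ge1$ and
\[
J(\lambda',\lambda')=1+\frac\ell\pi+\chi(\ell)+\frac2\pi\int_0^\ell\chi(t)\,dt\le2+\frac\ell\pi .
\]
The Cauchy-Schwarz inequality for $J$ gives $1\le b(\kappa)(2+\ell/\pi)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{diagq}}
\begin{proof}
The lower bound uses a mixture of designs, as in \citet{BD}. Index the diagonal of $\Sigma$ by $0,\dots,q$. On $\mathcal D_\kappa$ each of the $q$ numbers $\log(\Sigma_{jj}/\Sigma_{00})$ varies in an interval of length $2\log\kappa$. So there are $N=\lceil2\log\kappa\rceil^q$ positive diagonal matrices $\Sigma^{(k)}$ such that every $\Sigma\in\mathcal D_\kappa$ has a multiple between $\Sigma^{(k)}$ and $e\Sigma^{(k)}$ for some $k$. For each $k$ take a design with efficiency at least $1-\delta$ at $\Sigma^{(k)}$. By the argument of \eqref{trivial}, the average of these designs has efficiency at least $(1-\delta)/(eN)$ throughout $\mathcal D_\kappa$.

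For the upper bound let $\Sigma_0=I$ and $\mathcal W=\{w\in(0,\infty)^{q+1}:\prod_jw_j=1\}$. For diagonal $\Sigma$, the arithmetic-geometric mean inequality gives $V(\Sigma)=(q+1)|\Sigma|^{1/(q+1)}$. With $t_j=\log\{\Sigma_{jj}w_j^2/(\Sigma_{00}w_0^2)\}$ it follows that
\[
\frac{V(\Sigma)}{w^T\Sigma w}=\frac{(q+1)\exp\{(t_1+\dots+t_q)/(q+1)\}}{1+e^{t_1}+\dots+e^{t_q}} .
\]
By Dirichlet's integral, this function of $t\in\mathbb R^q$ has integral $(q+1)\Gamma(1/(q+1))^{q+1}$. Under $\nu$ let $\Sigma_{00}=1$, and let $\log\Sigma_{11},\dots,\log\Sigma_{qq}$ be independent and uniform on $[0,\log\kappa]$. The density of $t$ is then at most $(\log\kappa)^{-q}$, and Lemma \ref{examples} completes the proof.
\end{proof}

\subsection*{Proof of Theorem~\ref{LS}}
\begin{proof}
As in the proof of Lemma \ref{examples}, we can prescribe $f$ and $\partial m/\partial x$ at two points $x_1,x_2$, independently of $\theta$. Let the slopes be $0$ and $(z,0,\dots,0)^T$. By \eqref{LSinfo}, the one-point design at $x_i$ has $M_{LS}^{-1}$ equal to
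\[
V_i(\Sigma)=(v_i^Tv_i)^{2-k}\,v_i^T\Sigma v_i/f_i^2 .
\]
Choose $f_i$ so that $V_i(\Sigma_0)=1$. With $a_i=f_i^2/(v_i^Tv_i)$, a design with weights $\omega_1,\omega_2$ has
\[
M_{LS}^{-1}(\xi,\Sigma)=\frac{\sum_i\omega_ia_i^2V_i(\Sigma)}{(\sum_i\omega_ia_i)^2}.
\]
This is linear in $\Sigma$, and at $\Sigma_0$ it is at least one.

Obtain $\Sigma_1$ from $\Sigma_0$ by multiplying the covariate error variances by $\kappa$, and $\Sigma_2$ by multiplying the response error variance by $\kappa$. Then $\Sigma_1+\Sigma_2=(1+\kappa)\Sigma_0$, so $M_{LS}^{-1}(\xi,\Sigma_i)\ge(1+\kappa)/2$ for some $i$. Comparison with the one-point design at $x_i$ gives $\eff_{LS}(\xi,\Sigma_i)\le2V_i(\Sigma_i)/(1+\kappa)$. Finally, $V_1(\Sigma_1)=1$ and $V_2(\Sigma_2)\to1$ as $z\to\infty$.
\end{proof}

\subsection*{Proof of Theorem~\ref{satlow}}
\begin{proof}
(a) Put $a=\theta_1^2\theta_2^2\varrho_0^2$. Up to a factor that does not depend on $x$, the determinant of the information matrix of $\xi_x$ is $R^2/(A+ae^s)$. For the Michaelis-Menten and Emax models,
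\[
A=(\theta_2+x)^4,\qquad R=x(x_u-x),
\]
and we use the variable $t=\log x$. For the exponential model,
\[
A=e^{2\theta_2x},\qquad R=x(e^{\theta_2x_u}-1)-x_u(e^{\theta_2x}-1),
\]
and we use $t=x$. In the latter case $R$ is positive and concave on $(0,x_u)$. In all cases $\log A$ and $-\log R$ are convex in $t$, so that
\[
\Psi(t,s)=\int\{\log(A+ae^s)-2\log R\}\,\mu(d\theta)
\]
is smooth and jointly convex. The design $\xi^*$ corresponds to an interior minimiser $t_0$ of $\Psi(\cdot,0)$. Let $\beta=a/(A+a)$, evaluated at $t_0$. The gradient of $\Psi$ at $(t_0,0)$ is $(0,\int\beta\,d\mu)$, and so $\Psi(t,s)\ge\Psi(t_0,0)+s\int\beta\,d\mu$ for all $t$. It follows that
\begin{align*}
-(p+1)\log\eff_{sat}(\xi^*,s)&=\Psi(t_0,s)-\inf_t\Psi(t,s)\\
&\le\int\{\log(1-\beta+\beta e^s)-\beta s\}\,\mu(d\theta)\le\frac{s^2}8 .
\end{align*}
The last step is the lemma of \citet{Hoeffding}: the integrand and its derivative vanish at $s=0$, and its second derivative is at most $1/4$.

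(b) Choose $N=\lceil\log\kappa\rceil$ numbers $s_k$ such that every $s$ with $|s|\le\log\kappa$ is within distance one of some $s_k$. Let $\xi_{x_k}$ be the best saturated design at $s_k$, and let $\bar\xi$ be the average of these designs. It has weight $1/(p+1)$ at each of the $p$ common support points, and weight at least $1/\{N(p+1)\}$ at each $x_k$. Hence $|M(\bar\xi,\theta,\Sigma)|\ge|M(\xi_{x_k},\theta,\Sigma)|/N$ for all $k$. Now apply (a) with $e^{s_k}\varrho_0^2$ in place of $\varrho_0^2$.
\end{proof}

\subsection*{Proof of Theorem~\ref{satup}}
\begin{proof}
For small $\tau>0$ take $\theta_2=\tau^2$, choose $\theta_1$ so that $\theta_1^2\theta_2^2\varrho_0^2=\tau^4$, and substitute $x=\tau z$. The vector $(\theta_2+x)^2f(x,\theta)$ is an invertible linear image of $g(z)=(z,z^2)^T$ if $p=1$, and of $g(z)=(1,z,z^2)^T$ if $p=2$. Up to a factor that does not depend on the design, $|M|$ therefore equals
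\[
\Delta_\tau(\xi,s)=\Big|\int\frac{g(z)g(z)^T}{(z+\tau)^4+e^s}\,d\xi\Big|\le\Delta(\xi,s):=\Big|\int\frac{g(z)g(z)^T}{z^4+e^s}\,d\xi\Big| .
\]
The right end-point is $z_u=x_u/\tau$. For the design $\xi_x$ with $z=e^{s/4}$, the value of $\Delta_\tau$ converges as $\tau\to0$ to
\[
D(s)=\frac{e^{-(p-1/2)s}}{2(p+1)^{p+1}},
\]
uniformly in $|s|\le\log\kappa$. For sufficiently small $\tau$ we thus have
\begin{equation}\label{comp}
\eff_{sat}(\xi,s)^{p+1}\le(1+\delta)\frac{\Delta(\xi,s)}{D(s)}\qquad\text{for all $\xi$ and }|s|\le\log\kappa .
\end{equation}

(a) Consider a saturated design with $\Delta>0$. For every $s$, equal weights maximise $\Delta$. As a function of the largest support point, $\Delta$ is proportional to $(z-a)^2(z-a')^2/(z^4+e^s)$ with $0\le a<a'<z$, which is increasing. For $p=2$ it is decreasing in the smallest support point. It therefore suffices to bound $\Delta$ for the designs $\xi_x$. Since $z_u^2(z_u-z)^2\le z_u^4+e^s$, these satisfy
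\[
\frac{\Delta(\xi_x,s)}{D(s)}\le\frac{2z^2e^{s/2}}{z^4+e^s}=\sech\Big(\frac s2-2\log z\Big).
\]
At one of the values $s=\pm\log\kappa$ the right-hand side is at most $\sech(\frac12\log\kappa)=2\sqrt\kappa/(1+\kappa)$.

(b) By the Cauchy-Binet formula,
\[
\Delta(\xi,s)=\frac1{(p+1)!}\int\frac{\det(g(z_0),\dots,g(z_p))^2}{\prod_i(z_i^4+e^s)}\,d\xi(z_0)\cdots d\xi(z_p).
\]
Partial fractions give
\[
\int_0^\infty\frac{r^{-1/2}\,dr}{(r+a_0^2)(r+a_1^2)}=\frac\pi{a_0a_1(a_0+a_1)},\qquad
\int_0^\infty\frac{r^{1/2}\,dr}{\prod_{i=0}^2(r+a_i^2)}=\frac\pi{\prod_{i<j}(a_i+a_j)} .
\]
Take $r=e^s$ and $a_i=z_i^2$. In both models, whenever the determinant is non-zero,
\[
\int_{\mathbb R}\frac{e^{(p-1/2)s}\det(g(z_0),\dots,g(z_p))^2}{\prod_i(z_i^4+e^s)}\,ds
=\pi\prod_{i<j}\frac{(z_i-z_j)^2}{z_i^2+z_j^2}\le\pi .
\]
Hence $\int_{\mathbb R}\Delta(\xi,s)/D(s)\,ds\le2\pi(p+1)^{p+1}/(p+1)!$. Averaging \eqref{comp} over the interval $|s|\le\log\kappa$ proves the assertion.
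\end{proof}

\end{document}
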